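# Balanced Residuals: Which Loss Decomposition Does Residual Loss Prediction Learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual loss prediction (RESLOPE) splits an episodic loss into per-step costs and prefers actions whose own cost is small. Many splits fit the data perfectly, and they recommend different actions. We determine which split is learned. With an exact tabular regression oracle and Boltzmann exploration, the dynamics obey a conservation law. On every layered search graph this law drives the policy to the global optimum of relative entropy policy search, at a rate independent of the number of states, although the algorithm never plans or evaluates that objective. Among importance weights built from state and action probabilities, only the one used by this oracle is safe: every other can end up worse than the starting policy. With the original weight, the outcome on a two-step problem depends on the parity of the integer part of the reward. Finally, an online oracle that preserves the law gives RESLOPE square-root regret to the best path, even under adversarial losses.

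## 1 Introduction

A system that receives feedback only at the end of an episode has to decide which of its actions were responsible. One approach is to learn per-step costs that add up to the observed loss. Most such methods pass the costs to a planner or to another reinforcement learning algorithm. RESLOPE (Daumé III et al., 2018) acts on them directly: a contextual bandit learner compares the predicted costs of the current actions and looks no further.

This raises a difficulty. Take two disjoint two-step paths with losses 0 and 1, and split these as $(2,-2)$ and $(0,1)$. Every prediction equals its training target, so nothing is updated. A greedy learner has zero bandit regret and takes the worse path forever. Small bandit regret and realizability therefore do not by themselves give the local optimality stated in Theorem 2 and §3.4 of Daumé III et al. Their argument needs the predicted costs to approach advantages, which an exact fit does not imply.

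We ask which split the algorithm reaches from zero initialization, and when acting on it is justified. The answer rests on a conservation law (§3.1). It yields a formula for the learned costs and a global guarantee, with an extension to stochastic environments when costs depend on the history (§3.2). The guarantee singles out one importance weight, which differs from the original one (§3.3). The same law leads to an online oracle with a finite-time regret bound (§3.4).

## 2 Problem Formulation and Background

Except in Theorem 2, the environment is a *search graph*: a finite layered directed graph with one start state, whose edges $e=(s,a)$ are deterministic actions. There are $m$ edges and at most $K$ actions per state. Every complete path $\tau$ has $H$ edges, and every edge lies on one.

For an edge vector $f$, write $f(\tau)=\sum_{e\in\tau}f(e)$. An episode reveals only a number $L$, with $\mathbb E[L\mid\tau]=\ell(\tau)$ for an unknown edge vector $\ell$. This covers terminal losses, Hamming loss on a trellis, and arbitrary losses on a tree. A cost vector $c$ is *exact* if $c(\tau)=\ell(\tau)$ for all $\tau$.

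A Markov policy $\pi$ has path law $P^\pi$, expected loss $J(\pi)$, and occupancies $d^\pi(s)$ and $d^\pi(e)$, the probabilities of visiting $s$ and $e$. A *flow* is an edge vector $w$ whose incoming and outgoing sums agree at every internal state. Path indicators $\mathbf 1_\tau$ are flows. Let $w(s)=\sum_a w(s,a)$, and let $W$ be this sum at the start state. A positive flow induces the policy $w(s,a)/w(s)$, whose occupancy is $w/W$.

### 2.1 Residual Loss Prediction

We study multi-deviation RESLOPE (Algorithm 2 of Daumé III et al.). After each episode, every visited edge $e$ is trained on the loss minus the predictions of the other steps. This target equals $c(e)+\delta$, where $\delta=L-c(\tau)$. A tabular squared-loss step with importance weight $1/\kappa(e)$ is

$$c(e)\leftarrow c(e)+\alpha\,\delta/\kappa(e)\qquad(e\in\tau).\tag{1}$$

Its mean dynamics, with expectations under the current policy, are

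$$\dot c(e)=\frac{d^\pi(e)}{\kappa(e)}\,\mathbb E[\delta\mid e],\qquad c_0=0.\tag{2}$$

Two choices matter most.

- **Action weighting**, $\kappa(s,a)=\pi(a\mid s)$. The original doubly robust and multitask regression estimators give this update under plain gradient steps. Inverse propensity scoring has the same mean dynamics.
- **The exact oracle**, $\kappa(e)=d^\pi(e)$. Each cost moves at unit rate toward the conditional mean of its target, that is, toward the on-policy least-squares fit.

Unless stated otherwise, exploration is Boltzmann with temperature $\theta>0$ around a full-support reference policy:

$$\pi_c(a\mid s)\propto\pi^{\rm ref}(a\mid s)\exp(-c(s,a)/\theta).$$

A uniform reference gives the original rule. We write $\pi_t=\pi_{c_t}$.

### 2.2 Relative Entropy Policy Search

In penalized form, relative entropy policy search (REPS; Peters et al., 2010; Zimin & Neu, 2013) minimizes

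$$F(\pi)=J(\pi)+\theta\sum_e d^\pi(e)\log\frac{d^\pi(e)}{d^{\rm ref}(e)}.$$

This is strictly convex in the occupancy. Since $x\log x$ has slope $-\infty$ at zero, the minimizing occupancy $d^\star$ is positive and determines a unique policy $\pi^\star$. It is usually computed from a convex program that couples all the states.

## 3 Proposed Approach

Suppose the price of every train journey is split among its legs, so that at each intermediate station the cheapest arriving leg costs the same as the cheapest departing leg. Let $\mu$ be the price of the cheapest first leg. By induction, no leg costs less than $\mu$, and a traveler who always takes the cheapest departure pays exactly $\mu$ per leg. That traveler finds the cheapest journey without looking ahead. RESLOPE maintains a soft version of this balance.

### 3.1 Key Idea: A Conservation Law

**Lemma 1.** *With the exact oracle, $w_t(e)=d^{\rm ref}(e)\exp(-c_t(e)/\theta)$ is a flow for all $t\ge0$.*

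Thus the soft minima of the incoming and outgoing costs agree at every internal state. The reason is that all edges of a path receive the same error $\delta$. In the coordinates $w$, an update adds a multiple of a path indicator.

### 3.2 Theoretical Analysis

The law identifies the limit and controls the approach to it (proof in Appendix A).

**Theorem 1.** *On any search graph, RESLOPE with the exact oracle satisfies $\pi_t\to\pi^\star$, and $c_t$ converges to the exact decomposition*

$$c^\star(e)=\frac{F(\pi^\star)}{H}-\theta\log\frac{d^\star(e)}{d^{\rm ref}(e)}.$$

*Moreover, $F(\pi_t)$ is nonincreasing, and every Markov policy $\pi$ satisfies*

$$(\exp(t)-1)\big(F(\pi_t)-F(\pi)\big)+\theta\exp(t)\,\mathrm{KL}(P^\pi\|P^{\pi_t})\le\theta\,\mathrm{KL}(P^\pi\|P^{\rm ref}).\tag{3}$$

*In particular, $J(\pi_t)\le J(\pi^{\rm ref})$ at all times. For a uniform reference and $t>0$,*

$$J(\pi_t)-\min_\tau\ell(\tau)\le\theta H\log K\left(\frac{H+1}{2}+\frac1{\exp(t)-1}\right).\tag{4}$$

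Bound (4) compares to the best path. It involves neither the number of states nor a distribution mismatch coefficient.

Random transitions need a further condition. Suppose two initial actions lead to a bad state with probabilities $1/4$ and $3/4$, and otherwise to a good state. One forced action follows, and the loss indicates the bad state. Every exact decomposition gives the two initial actions equal cost.

The problem disappears when costs depend on the whole history, as they may with a recurrent network. Consider any finite, possibly partially observed environment of horizon $H$, and let states be histories. We also allow more general exploration:

$$\pi_t(\cdot\mid s)\in\arg\min_{p\in C_s}\ \langle p,c_t(s,\cdot)\rangle+\Omega_s(p).$$

Here $C_s$ is a nonempty compact set of action distributions, and $\Omega_s$ is continuous with minimum zero on $C_s$. Put $n_h=H-h+1$ and

$$G(\pi)=\mathbb E_\pi\Big[L+\sum_h n_h\,\Omega_{s_h}(\pi(\cdot\mid s_h))\Big].$$

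Let $Q^\star(s_h,a)$ be the least conditional expectation of $L$ plus the penalties after step $h$. All minima are over policies with $\pi(\cdot\mid s)\in C_s$.

**Theorem 2.** *Every absolutely continuous solution of $\dot c(s,a)=\mathbb E[\delta\mid s,a]$ with $c_0=0$ satisfies $G(\pi_t)\to\min G$. At every history $s$ of depth $h$,*

$$c_t(s,a)-c_t(s,b)\to\frac{Q^\star(s,a)-Q^\star(s,b)}{H-h+1}.$$

The proof is in Appendix B. RESLOPE therefore learns *optimal* regularized advantages, divided by the number of remaining steps. Boltzmann exploration is the case $\Omega_s=\theta\,\mathrm{KL}(\cdot\|\pi^{\rm ref}(\cdot\mid s))$. For $\epsilon$-greedy exploration, $\Omega_s=0$ and $C_s$ is the set of $\epsilon$-soft distributions. The limiting loss is then within $\epsilon H$ of optimal when $L\in[0,1]$.

### 3.3 Ablation of the Importance Weight

One might expect the weight in (1) to affect only the speed of learning. In fact it decides whether learning helps (proof in Appendix C).

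**Theorem 3.** *Fix $\theta>0$. Let $\kappa(s,a)=k(d^\pi(s),\pi(a\mid s))$, where $k$ is positive and locally Lipschitz on $(0,1]^2$. Suppose $k(x,p)$ is not a constant multiple of $xp$. Then there are a tree with $H=2$, a full-support reference policy, and losses in $[0,1]$ for which (2) converges to an exact decomposition with $J(\pi_\infty)>J(\pi^{\rm ref})$.*

Together with Theorem 1, this characterizes the weights of this form that never harm the reference policy. For action weighting the failure can be complete (proof in Appendix D).

**Theorem 4.** *Take two disjoint two-step paths with deterministic losses $-R$ and $-R+1$, where $R>1$ is not an integer. Use action weighting and a uniform reference. Then (2) converges, and*

$$\lim_{\theta\to0}\pi_\infty(\text{better path})=\begin{cases}1&\lfloor R\rfloor\text{ odd},\\0&\lfloor R\rfloor\text{ even}.\end{cases}$$

*For fixed $\theta$, the limiting policy of the sampled algorithm (1) tends to $\pi_\infty$ in probability as $\alpha\to0$.*

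Subtracting one from both losses reverses the learned decision. At $R=2.5$, for small $\theta$ and then small $\alpha$, the sampled algorithm has linear regret.

### 3.4 An Online Contextual Bandit Oracle

Time in Theorem 1 does not count episodes, and Boltzmann occupancies can be exponentially small. For a finite-sample guarantee we keep the flow $w$ but replace the link $c=-\theta\log(w/d^{\rm ref})$ by a reciprocal. RESLOPE itself is unchanged, and only its three oracle calls are specified.

> **Algorithm 1: A balanced oracle**
>
> **Require:** $\gamma>0$ and $\eta=\gamma/(256H)$.
>
> **Initialize:** choose a path $\tau_e$ through each edge, and set $w=\frac1m\sum_e\mathbf 1_{\tau_e}$.
>
> In each episode, evaluate $\bar W=\min(W,4)$ and all costs before any update.
>
> 1. **CB.COST** returns $c(e)=\gamma/w(e)+(2-\bar W)/H$.
> 2. **CB.ACT** draws $a$ with probability $w(s,a)/w(s)$.
> 3. **CB.UPDATE**, given target $y$, sets $w(e)\leftarrow w(e)-\eta\bar W\,(y-c(e))$.

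An episode takes $O(HK)$ time and changes only the $H$ visited entries. Since $y-c(e)=\delta$ on all of them, $w$ remains a flow without any projection.

**Theorem 5.** *Let $L_t\in[0,1]$ have conditional mean $\ell_t(\tau_t)$ given the past and $\tau_t$, where $\ell_t$ may depend on earlier episodes. Put $\Lambda=1+\log m$, let $T\ge256H^2m\Lambda$, and set $\gamma=16H\sqrt{\Lambda/(mT)}$. For every path $\tau^*$, RESLOPE with Algorithm 1 satisfies*

$$\mathbb E\sum_{t=1}^T\big(\ell_t(\tau_t)-\ell_t(\tau^*)\big)\le34H\sqrt{mT\Lambda}.$$

*If $\ell_t=\ell$ for all $t$, its predictions also satisfy*

$$\mathbb E\sum_{t=1}^T\big(\ell(\tau_t)-c_t(\tau_t)\big)^2\le106H\sqrt{mT\Lambda}.$$

The proof is in Appendix E. For smaller $T$ the regret bound exceeds $T$.

## 4 Related Work and Discussion

Our starting point is Daumé III et al. (2018), whose stated guarantee for multiple deviations is local. We know of no later work that identifies the learned costs or proves a global guarantee for the algorithm. Fitting to residuals is backfitting (Buja et al., 1989), and the ambiguity of the fit is potential-based shaping (Ng et al., 1999).

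Other methods avoid this ambiguity in two ways. Efroni et al. (2021), Ren et al. (2022) and Jia et al. (2025) run a full planning or learning algorithm on fitted rewards. RUDDER (Arjona-Medina et al., 2019) and direct advantage estimation (Pan et al., 2022) prescribe a split, by differencing or by a centering constraint. Trajectory balance (Malkin et al., 2022) likewise builds normalization into the model. Theorems 1 and 2 show that, with the exact oracle, neither a planner nor a constraint is needed.

Gradient flows with state-action entropy are analyzed by Müller & Montúfar (2024) and Müller et al. (2024), where that geometry is supplied by design. Our Lyapunov argument after Lemma 1 is of the standard kind for such flows (Alvarez et al., 2004). The new point is that unregularized residual regression generates the REPS objective. Using a conserved quantity to explain implicit bias follows work on deep networks (Du et al., 2018).

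For bandit shortest paths among $N$ paths, the minimax regret is $\tilde\Theta(\sqrt{mT\log N})$. Maiti et al. (2025) attain it by solving a convex program in each episode. Since $\log N\le H\log K$, Theorem 5 is a factor $\sqrt H$ above the worst-case rate, up to logarithms. Among methods with comparably cheap updates, Hou (2024) obtains $T^{H/(H+1)}$ regret on trees, and the aggregate-feedback bound of Levy et al. (2026) is at least a factor $H$ above minimax. Theorem 5 improves these rates on known search graphs, although Levy et al. also handle unknown stochastic transitions and give high-probability bounds. Our oracle borrows reciprocal sampling from Abe & Long (1999), path deposits from ant systems (Dorigo et al., 1996), and variance-canceling bonuses from Auer et al. (2002).

All our predictors are tabular, and Theorems 1–3 concern mean dynamics. Whether a recurrent network approximately preserves the balance is open. Daumé III et al. report an unexplained weakness on Cartpole, where losses are large and negative. It disappeared after they centered the loss and simplified the network. Theorem 4 gives a mechanism for sensitivity to centering, but does not establish the cause of that result.

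## A Proof of Theorem 1

We use a whole-episode form of the performance difference lemma (Kakade & Langford, 2002). This form also underlies Lancewicki & Mansour (2025) and Maiti et al. (2025).

**Lemma 2.** *For a full-support Markov policy, an edge vector $f$, and a path $\tau^*$ with edges $e_h=(s_h,a_h)$,*

$$\sum_h\big(\mathbb E[f(\tau)\mid e_h]-\mathbb E[f(\tau)\mid s_h]\big)=f(\tau^*)-\mathbb Ef(\tau).$$

*Proof.* Given $s_h$, the prefix is independent of the action. The $h$th summand is therefore $f(e_h)+V(s_{h+1})-V(s_h)$, where $V$ is the expected remaining sum of $f$. The sum telescopes. ∎

*Proof of Lemma 1.* The vector field $c\mapsto\mathbb E[\delta\mid\cdot]$ is smooth and grows at most linearly, so the solution exists for all time and is unique. In the coordinates $w$, it reads $\dot w(e)=-w(e)\mathbb E[\delta\mid e]/\theta$.

We always have $\pi_c(a\mid s)=w(s,a)/w(s)$. If $w$ is a positive flow, then $w=Wd^{\pi_c}$, and hence

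$$\dot w=-(W/\theta)\,\mathbb E[\delta\,\mathbf 1_\tau].\tag{5}$$

The right side is a flow, so the vector field is tangent to the subspace of flows. This subspace contains $w_0=d^{\rm ref}$, and by uniqueness the solution stays in it. ∎

*Proof of Theorem 1.* Write $d_t,P_t,F_t$ for the quantities at $\pi_t$, and put $\bar\delta_t=\ell-c_t$. Lemma 1 gives

$$c_t(e)=-\theta\log W_t-\theta\log\big(d_t(e)/d^{\rm ref}(e)\big).\tag{6}$$

Consequently, for any Markov policy $\pi$,

$$\mathbb E_\pi\bar\delta_t(\tau)=F(\pi)-\theta\sum_ed^\pi(e)\log\frac{d^\pi(e)}{d_t(e)}+\theta H\log W_t.\tag{7}$$

Differentiating the Boltzmann rule gives $\frac d{dt}\log\pi_t(a\mid s)=-(\mathbb E[\delta\mid s,a]-\mathbb E[\delta\mid s])/\theta$. By Lemma 2,

$$\tfrac d{dt}\log P_t(\tau)=-\big(\bar\delta_t(\tau)-\mathbb E_{\pi_t}\bar\delta_t\big)/\theta.\tag{8}$$

By (6), the derivative of $F$ with respect to $P(\tau)$ is $\bar\delta_t(\tau)$ plus a term independent of $\tau$. Thus $\dot F_t=-\mathrm{Var}_{\pi_t}(\bar\delta_t(\tau))/\theta\le0$.

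Let $D_t=\mathrm{KL}(P^\pi\|P_t)$. By the chain rule, the sum in (7) equals $D_t$ plus the divergences between the state marginals of the layers. It is therefore at least $D_t$. Equations (7) and (8) now give

$$\dot D_t=\big(\mathbb E_\pi\bar\delta_t-\mathbb E_{\pi_t}\bar\delta_t\big)/\theta\le-\big(F_t-F(\pi)\big)/\theta-D_t.$$

Multiply by $\exp(t)$, integrate, and use the monotonicity of $F_t$. This proves (3).

Taking $\pi=\pi^\star$ in (3) shows that $D_t\to0$. Hence $d_t\to d^\star$ and $\pi_t\to\pi^\star$. By (5) and (7),

$$\tfrac d{dt}\log W_t=-F_t/\theta-H\log W_t,$$

so $-\theta\log W_t\to F(\pi^\star)/H$. Now (6) gives $c_t\to c^\star$. The limit is a rest point, so $\mathbb E[\delta\mid e]=0$ there for every edge. Lemma 2 then shows that $c^\star$ is exact.

Finally, $J(\pi_t)\le F_t\le F_0=J(\pi^{\rm ref})$. For (4), apply (3) to a policy following a best path, and use $d^{\rm ref}(e_h)\ge K^{-h}$ and $P^{\rm ref}(\tau)\ge K^{-H}$. ∎

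## B Proof of Theorem 2

Let $\mu_t(s)=\min_{p\in C_s}\{\langle p,c_t(s,\cdot)\rangle+\Omega_s(p)\}$. It is Lipschitz in $c$, hence absolutely continuous in time. The function

$$u\mapsto\langle\pi_t(\cdot\mid s),c_u(s,\cdot)\rangle+\Omega_s(\pi_t(\cdot\mid s))-\mu_u(s)$$

is nonnegative and vanishes at $u=t$. Therefore $\dot\mu_t(s)=\mathbb E[\delta\mid s]$ for almost every $t$.

A successor history $s'$ determines $(s,a)$. The tower property gives $\dot c_t(s,a)=\mathbb E[\dot\mu_t(s')\mid s,a]$, where the transition law does not depend on $t$. Both $c$ and $\mu$ start at zero, so we obtain the conservation law

$$c_t(s,a)=\mathbb E[\mu_t(s')\mid s,a].$$

Fix $t$, and write $c_j$ and $\Omega_j$ for the cost and penalty at step $j$. The law says that $\mathbb E[c_{j+1}+\Omega_{j+1}\mid s_j,a_j]=c_j$. Iterating and summing,

$$\mathbb E\Big[\sum_{j\ge h}c_j\,\Big|\,s_h,a_h\Big]=n_hc_h-\mathbb E\Big[\sum_{j>h}n_j\Omega_j\,\Big|\,s_h,a_h\Big].$$

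At depth $h$, define $Q_t(s,a)=\mathbb E_{\pi_t}[L+\sum_{j>h}n_j\Omega_j\mid s,a]$ and $y_t=c_t(s,a)-c_t(s,b)$. The prefix costs are common to both actions, so

$$\dot y_t=Q_t(s,a)-Q_t(s,b)-n_hy_t.\tag{9}$$

We argue by backward induction. At depth $H$, $Q_t=Q^\star$. Suppose $Q_t\to Q^\star$ at depth $h$. Then (9) gives the claimed limit of $y_t$.

It follows that $n_hc_t(s,\cdot)$ equals $Q^\star(s,\cdot)+o(1)$ plus a constant vector. Since $\pi_t(\cdot\mid s)$ minimizes $\langle p,n_hc_t(s,\cdot)\rangle+n_h\Omega_s(p)$,

$$\langle\pi_t(\cdot\mid s),Q_t(s,\cdot)\rangle+n_h\Omega_s(\pi_t(\cdot\mid s))\to\min_{p\in C_s}\{\langle p,Q^\star(s,\cdot)\rangle+n_h\Omega_s(p)\}.$$

By the Bellman recursion, $Q_t\to Q^\star$ at depth $h-1$. At $h=1$ the same display gives $G(\pi_t)\to\min G$. ∎

## C Proof of Theorem 3

**Small losses.** Fix a depth-two tree and a reference policy, and let $S$ be the path-by-edge incidence matrix. It has full row rank because each path has its own last edge. For path losses $\varepsilon f$, put $r=\varepsilon f-Sc$. Then (2) becomes

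$$\dot c=M(c)r,\qquad\dot r=-SM(c)r,\qquad M(c)=\mathrm{diag}(\kappa)^{-1}S^\top\mathrm{diag}(P^{\pi_c}).$$

The matrix $SM(0)$ is self-adjoint and positive definite in $L^2(P^{\rm ref})$. So for some $\lambda>0$, we have $\langle r,SM(c)r\rangle\ge\lambda\|r\|^2$ for all $c$ near zero.

While $c_t$ remains in that neighborhood, $\|r_t\|\le\varepsilon\|f\|\exp(-\lambda t)$ and $c_t=O(\varepsilon)$. For small $\varepsilon$ it therefore never leaves, and it converges with $Sc_\infty=\varepsilon f$. Since $M$ is locally Lipschitz, $c_\infty=M(0)\int_0^\infty r_t\,dt+O(\varepsilon^2)$. Applying $S$ identifies the integral and yields

$$c_\infty=\varepsilon\Gamma f+O(\varepsilon^2),\qquad\Gamma=M(0)(SM(0))^{-1}.$$

Put $g=\Gamma\mathbf 1$. Its path sums equal one. Its entrywise product with the initial $\kappa$ lies in the range of $S^\top$, and so is a flow.

**A harmful loss.** Suppose $g$ is not constant on the root's actions. Then $v=\frac d{du}P^{\pi_{ug}}|_{u=0}$ is nonzero, and its entries sum to zero. Take $f=\mathbf 1+\zeta v$. With Euclidean inner products,

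$$J(\pi_\infty)-J(\pi^{\rm ref})=\varepsilon\zeta\langle P^{\pi_\infty}-P^{\rm ref},v\rangle=\varepsilon^2\zeta\big(\|v\|^2+O(\zeta)+O(\varepsilon)\big).$$

For small $\zeta,\varepsilon>0$ this is positive, and the losses lie in $[0,1]$.

**The remaining case.** Suppose instead that on every depth-two tree, with every reference, $g$ takes a single value $g_1$ at the root. It then equals $1-g_1$ on all second edges. At a child reached with probability $x$ and having action distribution $p$, flow balance reads

$$g_1k(1,x)=(1-g_1)\sum_jk(x,p_j).$$

Positivity excludes $g_1=1$. Thus $\phi(x,p)=\sum_jk(x,p_j)/k(1,x)$ is the same for all children of a root.

Any child with $x<1$ can have a single-action sibling of any probability $x_0<1-x$, with a third child taking the remaining mass. Choosing a common small $x_0$ shows that $\phi$ is a constant $C$ for all $x<1$ and all $p$. Continuity extends this to $x=1$.

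Splitting one action into two now shows that $k(x,\cdot)$ is additive. It is continuous, hence linear. For scalar $p$ this gives

$$k(x,p)=p\,k(x,1)=Cp\,k(1,x)=Ck(1,1)\,xp,$$

contrary to the hypothesis. ∎

## D Proof of Theorem 4

Let path 1 be the better one. Let $x_i$ be minus the first cost on path $i$, let $z_i$ be minus that path's prediction error $\delta$, and put $y=x_1-x_2$. Then (2) becomes

$$\dot x_i=z_i,\qquad\dot z_i=-(1+\pi_i)z_i,\qquad\pi_1=1-\pi_2=\frac1{1+\exp(-y/\theta)},$$

with $x(0)=0$ and $z(0)=(R,R-1)$. Since $0<z_i\le R\exp(-t)$, the solution converges.

**Zero temperature.** The functions $z_i$ are Lipschitz uniformly in $\theta$. Along any sequence $\theta\to0$, some subsequence therefore converges locally uniformly. By the exponential tail bound, $y=\int(z_1-z_2)$ converges uniformly on $[0,\infty]$, and its limit is continuously differentiable.

On an interval where the limiting $y$ is nonzero, call the path with larger $x_i$ the leader. By dominated convergence, the leader satisfies $\dot z=-2z$ and the other path satisfies $\dot z=-z$.

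Suppose that at time $t_0$ we have $y=0$ and the two values of $z$ are $A\rho$ and $A(\rho-1)$, with $A>0$ and $\rho>1$. Since $\dot y(t_0)\ne0$, the path with value $A\rho$ leads next. With $u=\exp(t_0-t)$, its lead until the next tie is

$$A\rho\,\frac{1-u^2}2-A(\rho-1)(1-u)=\frac A2(1-u)(\rho u-\rho+2).$$

- If $\rho<2$, the lead stays positive and tends to $A(2-\rho)/2>0$.
- If $\rho>2$, it vanishes at $u=(\rho-2)/\rho$. The old leader then has $z=Au(\rho-2)$ and the other path has $z=Au(\rho-1)$. This is the same configuration with the roles exchanged and $\rho$ reduced by one.

Initially $\rho=R$ and path 1 leads. There are thus $\lfloor R\rfloor-1$ exchanges. The resulting $y(\infty)$ is nonzero, is the same for every subsequence, and is positive exactly when $\lfloor R\rfloor$ is odd. This proves the first claim.

**The sampled algorithm.** Playing path $i$ increases $x_i$ by $\alpha z_i/\pi_i$ and multiplies $z_i$ by $1-\alpha-\alpha/\pi_i$. Put $p_0=1/(1+\exp(R/\theta))$ and suppose $\alpha(1+1/p_0)<1$.

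By induction, $z_i>0$, $x_i$ is nondecreasing, $x_i+z_i$ is nonincreasing, $|y|\le R$, and $\pi_i\ge p_0$. Hence $x_i$ converges, and after any episode it moves by at most the current $z_i$.

The increments are $O(\alpha)$, and their conditional mean is $\alpha$ times the Lipschitz vector field above. By Doob's and Grönwall's inequalities, iterate $\lfloor t/\alpha\rfloor$ converges in probability to the solution at time $t$. Letting $t$ grow and using $z_i(t)\le R\exp(-t)$ completes the proof. ∎

## E Proof of Theorem 5

The condition on $T$ gives $\gamma m\le1$. Let $\mathbb E_t$ condition on everything fixed before $\tau_t$ is drawn, and put

$$B(e)=\gamma/w(e),\qquad\rho=\bar W/W,\qquad J_t=\mathbb E_tL_t.$$

We omit $t$ when it is clear. An episode replaces $w$ by $w+x\mathbf 1_\tau$, where

$$x=-\eta\bar W\delta,\qquad\delta=L+\bar W-2-B(\tau).$$

**Step 1: invariants.** We claim that always $W\ge1$ and $w(e)\ge\gamma/3$. Both hold initially. Since $\delta\le W-1$, we have $x\ge-4\eta(W-1)$, which preserves the first.

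On a visited edge, $\delta\le3-\gamma/w(e)\le9(w(e)-\gamma/3)/\gamma$. As $36\eta/\gamma\le1/2$, this gives $x\ge-(w(e)-\gamma/3)/2$, which preserves the second.

It follows that $B(e)\le3$ and $-4H\le\delta\le3$. Therefore

$$|x|\le\gamma/16,\qquad x\ge-3\eta\bar W,\qquad u_t(e):=\frac{x\,\mathbf 1[e\in\tau_t]}{w_t(e)}\in[-\tfrac12,1].$$

**Step 2: the total flow is rarely large.** We have $\mathbb E_tB(\tau)=\gamma m/W\le1$, so $\mathbb E_t\delta\ge\bar W-3$. The potential $(W-3)_+^2$ starts at zero and increases by at most $2(W-3)_+x+x^2$. Its conditional expected increment is thus at most $-8\eta\mathbf 1[W>4]+\gamma^2/256$. Summing,

$$\mathbb E\,\#\{t\le T:W_t>4\}\le\gamma HT/8.\tag{10}$$

**Step 3: second moments.** Fix $e$, and put $\Delta_t=1/w_t(e)-1/w_{t+1}(e)=u_t/((1+u_t)w_t(e))$. Step 1 gives $u_t^2\le\gamma|u_t|/(16w_t(e))$.

If $u_t\ge0$, then $u_t^2\le\gamma\Delta_t/8$. If $u_t<0$, then

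$$u_t^2-\frac\gamma8\Delta_t\le\frac{5\gamma|u_t|}{16w_t(e)}\le\frac{\gamma\eta\bar W_t\,\mathbf 1[e\in\tau_t]}{w_t(e)^2}.$$

The last expression has conditional mean $\eta\rho_tB_t(e)$. Since $\sum_t\Delta_t\le1/w_1(e)\le m$,

$$\mathbb E\sum_tu_t(e)^2\le\tfrac18+\eta\,\mathbb E\sum_t\rho_tB_t(e).\tag{11}$$

**Step 4: regret.** Let $e_h=(s_h,a_h)$ be the edges of $\tau^*$, and put $\Phi_t=\sum_h\log(w_t(e_h)/w_t(s_h))$. Then $\Phi_1\ge-H\log m$ and $\Phi_{T+1}\le0$. The inequalities $u-u^2\le\log(1+u)\le u$, valid for $u\ge-1/2$, give

$$\Phi_{t+1}-\Phi_t\ge\sum_h\Big(u_t(e_h)-\frac{x\,\mathbf 1[s_h\in\tau_t]}{w_t(s_h)}\Big)-\sum_hu_t(e_h)^2.$$

The first sum has conditional mean $-\eta\rho_t\sum_h(\mathbb E_t[\delta\mid e_h]-\mathbb E_t[\delta\mid s_h])$. By Lemma 2, this equals

$$\eta\rho_t\big(J_t-\ell_t(\tau^*)+B_t(\tau^*)-\gamma m/W_t\big).$$

Sum over $t$ and apply (11). The terms in $B_t(\tau^*)$ cancel, leaving

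$$\mathbb E\sum_t\rho_t\big(J_t-\ell_t(\tau^*)\big)\le H\Lambda/\eta+\gamma mT.$$

We have $\rho_t=1$ unless $W_t>4$, and $J_t-\ell_t(\tau^*)\le1$. By (10), removing the weights adds at most $\gamma HT/8\le\gamma mT/8$. Both $H\Lambda/\eta$ and $\gamma mT$ equal $16H\sqrt{mT\Lambda}$, which gives the constant 34.

**Step 5: prediction error.** For fixed $\ell$, define

$$\Psi(w)=\langle\ell,w\rangle-\gamma\sum_e\log w(e)+\int_1^W(\min(z,4)-2)\,dz.$$

Its derivative along $\mathbf 1_\tau$ is $\bar\delta(\tau)=\ell(\tau)-c(\tau)$. Initially $\Psi\le\Lambda$. Since $\langle\ell,w\rangle\ge0$ and $\gamma\sum_e\log w(e)\le\log W\le W-1$, we always have

$$\Psi\ge\int_1^W(\min(z,4)-3)\,dz\ge-2.$$

Each increment of $\Psi$ is at most $x\bar\delta(\tau)+x^2/2+\gamma\sum_eu_t(e)^2$. Moreover, $\mathbb E_t[x\bar\delta(\tau)]\le-\eta\,\mathbb E_t\bar\delta(\tau)^2$. Summing, and using (11) with $\rho_tB_t(e)\le3$, gives

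$$\mathbb E\sum_t\bar\delta_t(\tau_t)^2\le\frac{\Lambda+17/8}{\eta}+\frac{\gamma HT}2+3\gamma mT\le(50+8+48)H\sqrt{mT\Lambda}.$$

This is the second claim. ∎
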